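\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{setting}[theorem]{Setting}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\LL}{\mathcal L}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Notes on the Divergence of Minimisers in Residual Minimisation\\ with Penalised Boundary Values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Residual minimisation with an $L^2$ boundary penalty controls the error in $H^{1/2}$, whereas exact boundary values give control in $H^2$. We show that this loss of $3/2$ derivatives occurs for perfectly trained networks. Consider the Poisson problem with zero boundary values on a smooth bounded planar domain, and shallow $\mathrm{ReLU}^k$ networks, $k\ge2$, with $n$ neurons and unrestricted weights. For a fixed penalty and a Baire generic continuous right hand side, every sequence of networks that minimise the loss up to a factor of two is unbounded in $H^s$ for all $s\in(1/2,2]$. The divergence in $H^s$ persists for penalties of smaller order than $n^{(2s-1)(k-1)/(k+1-s)}$. On a disc, a penalty of this order restores convergence for all right hand sides, and for a fixed penalty we determine the exact growth of the constant in C\'ea's lemma. For $\mathrm{ReLU}^k$ networks with a fixed number of at least two hidden layers on a ball in $\R^d$, $d\ge2$, every sequence of penalties leads to divergence in $H^2$ for a generic right hand side in $L^2$.
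\end{abstract}

\section{Introduction}
A physics informed neural network approximates the solution of a PDE by minimising the norm of the residual over a class of networks. Dirichlet conditions can be built into the ansatz, as in \citet{lagaris}, or imposed through a penalty, as in \citet{raissi}. \citet{mz} compared the two options for the Poisson problem. They showed that the loss bounds the $H^2$ error in the first case, and that $H^{1/2}$ is the strongest Sobolev norm which the penalised loss bounds for all ansatz classes simultaneously.

This leaves room for an improvement, since one works with a specific class of networks and is interested in the functions that minimise the loss. Our main result is that restricting attention to these minimisers does not improve the exponent $1/2$, already for shallow $\mathrm{ReLU}^k$ networks in the plane, see Corollary~\ref{cor:fixed}. On a disc we also determine how fast the penalty has to grow with the width in order to gain a prescribed amount of regularity.

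\subsection{Residual minimisation with a boundary penalty}
Let $\Omega\subseteq\R^d$ be a bounded domain with smooth boundary. For $f\in L^2(\Omega)$ let $u_f\in H^2(\Omega)$ solve
\begin{equation}\label{eq:poisson}
-\Delta u=f\quad\text{in }\Omega,\qquad u=0\quad\text{on }\partial\Omega .
\end{equation}
The loss with penalty $\tau\in(0,\infty)$ is
\[
\LL_\tau(v)=\norm{\Delta v+f}_{L^2(\Omega)}^2+\tau\norm{v}_{L^2(\partial\Omega)}^2 .
\]
It satisfies the a posteriori estimate
\begin{equation}\label{eq:half}
\norm{v-u_f}_{H^{1/2}(\Omega)}\le C_\tau\sqrt{\LL_\tau(v)}\qquad\text{for all }v\in H^2(\Omega),
\end{equation}
see \citet{shin} and \citet[Theorem 8]{mz}. Consequently, a minimiser $v$ of $\LL_\tau$ over any class $\Sigma\subseteq H^2(\Omega)$ satisfies, for $s=1/2$, the C\'ea type estimate
\begin{equation}\label{eq:cea}
\norm{v-u_f}_{H^{s}(\Omega)}\le C\inf_{p\in\Sigma}\norm{p-u_f}_{H^2(\Omega)} .
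\end{equation}

The proof by \citet{mz} that the norm in \eqref{eq:half} cannot be strengthened rests on harmonic functions with oscillating boundary values. There are two reasons why such functions need not be relevant for trained networks. A harmonic $\mathrm{ReLU}^k$ network of fixed depth is a polynomial of bounded degree, so the offending functions are not in the class. Moreover, adding a harmonic function to $u_f$ only increases the loss, so a minimiser appears to have no use for it.

We show that minimisers contain large harmonic oscillations nevertheless. There are networks with a small Laplacian and a large harmonic part, and we prove that no network of the same width can discard this part while keeping almost the same Laplacian. If the right hand side is close to the negative of that Laplacian, it is therefore cheaper to pay the penalty. This leads to the following results for $k\ge2$ and $s\in(1/2,2]$. They apply to all networks of width $n$ whose loss is at most twice the infimum.
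\begin{itemize}
\item[(i)] For shallow networks on a smooth planar domain, and penalties $\tau_n$ with $\liminf\tau_nn^{-\beta}=0$, where
\begin{equation}\label{eq:beta}
\beta=\frac{(2s-1)(k-1)}{k+1-s},
\end{equation}
these networks are unbounded in $H^s$ for a generic $f$. On a disc they converge in $H^s$ for every $f\in L^2(\Omega)$ if $\tau_n$ is of order $n^\beta$ (Theorem~\ref{thm:main}). For example, $\beta=1-1/k$ for $H^1$ and $\beta=3$ for $H^2$.
\item[(ii)] For shallow networks on a disc and fixed $\tau$, the best constant in \eqref{eq:cea} is of exact order $n^{(2s-1)(k-1)/(2k+1)}$ (Theorem~\ref{thm:cea}).
\item[(iii)] For a fixed number of at least two hidden layers on a ball in $\R^d$, $d\ge2$, no sequence of penalties gives convergence in $H^2$ for all $f\in L^2(\Omega)$ (Theorem~\ref{thm:deep}). This holds although the class contains enough networks with exact boundary values to approximate every $u_f$.
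\end{itemize}
Throughout, the integrals in the loss are evaluated exactly and the weights are unrestricted.

\paragraph{Earlier Work on Boundary Penalties and Inverse Estimates}
\citet{zmm} extend \eqref{eq:half} to several other equations. Explicit sequences with vanishing loss that fail to converge in $H^1$ or $H^2$ appear in \citet{ssbe} and \citet[Example 2.3]{tepakbong}. These are perturbations of the solution and are not obtained by minimisation over a network class. \citet{langer} studies the ill-posedness caused by finitely many collocation points, which plays no role here, and \citet{bonito} obtain $H^1$ estimates by changing the norms in the loss.

For finite elements of mesh size $h$, the penalty $h^{-3}$ goes back to \citet{bramble}. Finite element spaces also admit inverse inequalities, which fail for networks with free inner weights \citep{hong}. Recent works recover such inequalities for separated inner weights \citep{liu,mao}, or impose them as a constraint on the class \citep{ling}. Our Theorem~\ref{thm:inverse} needs neither restriction, because the Laplacian appears on its right hand side. We are not aware of an earlier divergence result for the minimisers of $\LL_\tau$ over a standard network class.

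\subsection{Organisation}
Section~\ref{sec:shallow} treats shallow networks. We prove the inverse estimate in Section~\ref{sec:inverse}, construct networks that attain it in Section~\ref{sec:example}, and combine the two in Section~\ref{sec:failure}. Section~\ref{sec:deep} is devoted to deep networks.

\subsection{Notation}
Fix an integer $k\ge2$. By $\Sigma_n^L$ we denote the fully connected networks on $\R^d$ with activation $t\mapsto t_+^k$, with $L$ hidden layers of width $n$, and with a linear output layer. They belong to $H^2(\Omega)$. The shallow networks $\Sigma_n=\Sigma_n^1$ are the functions
\[
x\mapsto\sum_{j=1}^nc_j(w_j\cdot x-t_j)_+^k,\qquad c_j,t_j\in\R,\quad w_j\in\R^d .
\]
Since the loss need not attain its infimum, we call $v\in\Sigma^L_n$ a \emph{quasi-minimiser} if
\[
\LL_\tau(v)\le2\inf_{\Sigma_n^L}\LL_\tau .
\]
Every global minimiser is a quasi-minimiser. Given $L$ and penalties $(\tau_n)$, let $M_n(f)$ be the set of quasi-minimisers of $\LL_{\tau_n}$ in $\Sigma_n^L$. We say that \emph{the quasi-minimisers diverge in $H^s$} if no $M_n(f)$ is empty and
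\[
\limsup_{n\to\infty}\ \inf_{v\in M_n(f)}\norm{v}_{H^s(\Omega)}=\infty .
\]
In that case every choice of $v_n\in M_n(f)$ gives an unbounded sequence. A property holds for \emph{generic} elements of a Banach space if it holds on a countable intersection of dense open sets.

We equip $H^s(\Omega)$ with the quotient norm from $H^s(\R^d)$. Every $z\in H^2(\Omega)$ decomposes as $z=z_0+h$ with $z_0\in H^2(\Omega)\cap H^1_0(\Omega)$ and $h$ harmonic. For $1/2\le s\le2$, elliptic regularity gives
\begin{equation}\label{eq:reg}
\norm{z_0}_{H^2(\Omega)}\le C\norm{\Delta z}_{L^2(\Omega)},\qquad
c\norm{h}_{H^{s-1/2}(\partial\Omega)}\le\norm{h}_{H^s(\Omega)}\le C\norm{h}_{H^{s-1/2}(\partial\Omega)},
\end{equation}
see \citet[Chapter 2]{lions} and, for $s=1/2$, also \citet{jk}. Unless stated otherwise, the constants $c,C>0$ depend only on $k$, $s$ and the domains involved. We write $e_\theta=(\cos\theta,\sin\theta)$.

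\section{Implications of the Boundary Penalty for Shallow Networks}\label{sec:shallow}
In this section we determine how close a shallow network can be to a harmonic function of a given frequency, and derive the consequences for minimisers.

\begin{setting}\label{set:shallow}
Let $\Omega\subseteq\R^2$ be a bounded domain with $C^\infty$ boundary, let $k\ge2$, $L=1$ and $s\in(1/2,2]$. We choose coordinates such that $0\in\partial\Omega$ and $\Omega\subseteq\{x_2>0\}$, and fix an open disc $U\subseteq\Omega$ with $0\in\partial U$. If $\Omega$ is a disc, we take $U=\Omega$.
\end{setting}

\subsection{$H^s$ Estimates with Width Dependent Constants}\label{sec:inverse}
We will associate to a network an exponential sum on the quadrant $\{(a,b)\in\mathbb Z^2:a,b\ge0\}$. The Laplacian controls its values for $b\ge1$, and the boundary values of the network are encoded on the edge $b=0$. The following lemma recovers the edge from the rest. Its first part uses the classical method of annihilating polynomials, see \citet{erdelyi} for related inequalities and their history. The second part gains a factor $\lambda/(\lambda+n)$ by averaging over a family of annihilators. This gain is what allows us to reach every $s>1/2$.

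\begin{lemma}\label{lem:sums}
Let $S(a,b)=\sum_{j=1}^n\alpha_j\zeta_j^a\omega_j^b$ with $\alpha_j\in\mathbb C$ and $|\zeta_j|=|\omega_j|=1$, and set
\[
E_a=\sum_{b\ge1}(a+b)^{1-2k}|S(a,b)|^2,\qquad E=\sum_{a\ge0}E_a .
\]
Then, for all integers $a\ge0$ and all $\lambda\ge1$,
\begin{align}
|S(a,0)|^2&\le C(a+n)^{2k-1}E_a,\label{eq:single}\\
\sum_{0\le a<\lambda}|S(a,0)|^2&\le C\lambda(\lambda+n)^{2k-2}E.\label{eq:block}
\end{align}
\end{lemma}

\begin{proof}
\emph{Step 1: annihilators.} Let $\xi_1,\dots,\xi_n$ lie on the unit circle, let $r=1+1/n$, and define $q_b$ by
\[
\prod_{j=1}^n\frac{1-\bar\xi_j\zeta}{1-r^{-2}\bar\xi_j\zeta}=1-\sum_{b\ge1}q_b\zeta^b,\qquad|\zeta|<r^2 .
\]
Every factor has modulus $r$ on the circle $|\zeta|=r$. Parseval's identity gives $\sum_b|q_b|^2r^{2b}\le r^{2n}\le e^2$. Hence
\begin{equation}\label{eq:q}
\sum_{b\ge1}q_b\xi_j^b=1\quad(1\le j\le n),\qquad\sum_{b\ge1}b^m|q_b|^2\le C_mn^m\quad(m\ge0).
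\end{equation}
The choice $\xi_j=\omega_j$ yields $S(a,0)=\sum_{b\ge1}q_bS(a,b)$, and \eqref{eq:single} follows from the Cauchy--Schwarz inequality.

\emph{Step 2: reduction of \eqref{eq:block}.} By duality we have to prove
\begin{equation}\label{eq:dual}
\Big|\sum_j\alpha_jG(\zeta_j)\Big|^2\le C\lambda(\lambda+n)^{2k-2}E
\end{equation}
for polynomials $G$ of degree less than $\lambda$ with unit $L^2$ norm on the circle. The polynomials $(1\pm\zeta)^{2k}$ are coprime, so $G=(1+\zeta)^{2k}g_++(1-\zeta)^{2k}g_-$, where $g_\pm$ are products of $G$ with fixed polynomials. Replacing all $\zeta_j$ by $-\zeta_j$ does not change $E$. It is therefore enough to prove \eqref{eq:dual} for $G=(1+\zeta)^{2k}g$, where $g$ has degree at most $C\lambda$ and $L^2$ norm at most $C$. In terms of $\zeta=e^{it}$ we have
\begin{equation}\label{eq:g}
\norm{\partial_t^\nu g}_{L^2}\le C\lambda^\nu,\qquad\norm{\partial_t^\nu g}_{L^\infty}\le C\lambda^{\nu+1/2}\qquad(0\le\nu\le k).
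\end{equation}

\emph{Step 3: averaging.} For $\kappa\ge0$ let $I_\kappa(\zeta)=\exp(-\kappa\frac{1-\zeta}{1+\zeta})$, with $I_\kappa(-1)=1$. This function is holomorphic and bounded by one in the unit disc, and $I_\kappa(e^{it})=e^{i\kappa\tan(t/2)}$ for $|t|<\pi$. Let $q_b(\kappa)$ be the coefficients from Step 1 for the points $\xi_j=\omega_jI_\kappa(\zeta_j)$. They depend continuously on $\kappa$. Set
\[
\Phi_b(\zeta)=G(\zeta)\int_0^1q_b(\kappa)I_\kappa(\zeta)^b\dd\kappa=\sum_{a\ge0}\phi_{ab}\zeta^a,\qquad\mu_b^2=\int_0^1|q_b(\kappa)|^2\dd\kappa .
\]
As $G(-1)=0$, the function $\Phi_b$ is continuous on the closed disc. By \eqref{eq:q},
\begin{equation}\label{eq:interp}
\sum_{b\ge1}\Phi_b(\zeta_j)\omega_j^b=G(\zeta_j)\qquad(1\le j\le n).
\end{equation}

\emph{Step 4: estimate of the coefficients.} We have $\Phi_b(e^{it})=G(e^{it})A_b(b\tan(t/2))$, where $A_b(y)=\int_0^1q_b(\kappa)e^{i\kappa y}\dd\kappa$. Every derivative of $A_b$ is bounded by $\mu_b$ and, by Plancherel's theorem, has $L^2(\R)$ norm at most $\sqrt{2\pi}\mu_b$. Since $t\mapsto b\tan(t/2)$ has derivative at least $b/2$, the functions $A_{b,\rho}(t)=A_b^{(\rho)}(b\tan(t/2))$ satisfy
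\begin{equation}\label{eq:A}
\norm{A_{b,\rho}}_{L^\infty(-\pi,\pi)}\le\mu_b,\qquad\norm{A_{b,\rho}}_{L^2(-\pi,\pi)}\le Cb^{-1/2}\mu_b .
\end{equation}
The factor $(1+e^{it})^{2k}$ vanishes like $\cos^{2k}(t/2)$ at $t=\pm\pi$, and each differentiation of $\Phi_b$ costs at most two powers of $\cos(t/2)$. Thus the derivatives of $\Phi_b$ of order less than $k$ vanish at $\pm\pi$, the function $\Phi_b$ lies in $H^k$ of the circle, and
\[
|\partial_t^m\Phi_b|\le C\sum_{\nu+\rho\le m}|\partial_t^\nu g|\,b^\rho|A_{b,\rho}|\qquad(0\le m\le k).
\]
Combining \eqref{eq:g} and \eqref{eq:A} in both possible ways, we find
\[
\norm{\partial_t^m\Phi_b}_{L^2}^2\le C(\lambda+b)^{2m}\min\{1,\lambda/b\}\mu_b^2\le C\lambda(\lambda+b)^{2m-1}\mu_b^2 .
\]
We use this for $m=0$ and $m=k$, together with $(a+b)^{2k-1}\le C(\lambda+b)^{2k-1}+Ca^{2k}/(\lambda+b)$ and \eqref{eq:q}. The result is
\[
\sum_{a\ge0,\,b\ge1}(a+b)^{2k-1}|\phi_{ab}|^2\le C\lambda\sum_{b\ge1}(\lambda+b)^{2k-2}\mu_b^2\le C\lambda(\lambda+n)^{2k-2}.
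\]
In particular $(\phi_{ab})$ is absolutely summable, because $2k-1>2$. By \eqref{eq:interp} we have $\sum_j\alpha_jG(\zeta_j)=\sum_{a\ge0,\,b\ge1}\phi_{ab}S(a,b)$, and the Cauchy--Schwarz inequality gives \eqref{eq:dual}.
\end{proof}

In the next theorem, $\lambda$ is a free parameter. Boundary frequencies below $\lambda$ are estimated by the penalty term, and those above $\lambda$ by the Laplacian.

\begin{theorem}\label{thm:inverse}
In Setting~\ref{set:shallow}, for all $n\ge1$, $z\in\Sigma_n$ and $\lambda\ge1$,
\begin{equation}\label{eq:inverse}
\norm{z}_{H^s(U)}\le C\Big(1+\frac{n^{k-1}}{\lambda^{k+1-s}}\Big)\norm{\Delta z}_{L^2(\Omega)}+C\lambda^{s-1/2}\norm{z}_{L^2(\partial\Omega)} .
\end{equation}
\end{theorem}

\begin{proof}
After a translation and a dilation, $U$ is the unit disc centred at the origin. We may assume $\lambda\ge k+1$. Write $z(x)=\sum_{j=1}^n\varphi_j(e_{\theta_j}\cdot x)$. On $[-1,1]$, each $\varphi_j$ is either a polynomial of degree at most $k$ or of the form $c_j(t-\cos\vartheta_j)_+^k$ with $\vartheta_j\in(0,\pi)$.

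\emph{Step 1: the Laplacian and the trace.} Let $U_m(\cos t)=\sin((m+1)t)/\sin t$ be the Chebyshev polynomials of the second kind. We expand $\varphi_j''=\sum_mF_j(m)U_m$ and combine the coefficients as follows:
\[
F_j(m)=\frac2\pi\int_0^\pi\varphi_j''(\cos t)\sin t\,\sin((m+1)t)\dd t,\qquad F(m,l)=\sum_{j=1}^nF_j(m)e^{-il\theta_j}.
\]
Let $\mathcal I_m=\{-m,-m+2,\dots,m\}$. The orthogonality relation of \citet{logan} reads
\[
\int_UU_m(e_\theta\cdot x)U_{m'}(e_{\theta'}\cdot x)\dd x=\delta_{mm'}\frac{\pi}{m+1}\sum_{l\in\mathcal I_m}e^{il(\theta-\theta')}.
\]
Since $\Delta z=\sum_j\varphi_j''(e_{\theta_j}\cdot x)$, it implies
\begin{equation}\label{eq:parseval}
\norm{\Delta z}_{L^2(U)}^2=\sum_{m\ge0}\frac{\pi}{m+1}\sum_{l\in\mathcal I_m}|F(m,l)|^2 .
\end{equation}
Let $\hat z(l)$ be the Fourier coefficients of $z|_{\partial U}$. For $l\ge2$, two integrations by parts give
\begin{equation}\label{eq:trace}
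\hat z(l)=\sum_j\frac{e^{-il\theta_j}}\pi\int_0^\pi\varphi_j(\cos t)\cos(lt)\dd t=\frac1{4l}\Big(\frac{F(l-2,l)}{l-1}-\frac{F(l,l)}{l+1}\Big).
\end{equation}
The coefficients $F(l-2,l)$ do not occur in \eqref{eq:parseval}, and they are the ones we need to estimate.

\emph{Step 2: an exponential sum.} For $m\ge0$ define $\psi_m(t)=(1-t^2)^{k-1/2}U_{m+k-1}(t)$, so that
\[
\psi_m(\cos\vartheta)=\sin^{2k-2}\vartheta\,\sin((m+k)\vartheta).
\]
We claim that
\begin{equation}\label{eq:gamma}
\begin{gathered}
\psi_m^{(k-1)}(\cos\vartheta)=\sum_{p=0}^{k-1}\gamma_{m,p}\sin((m+2p+1)\vartheta),\\
|\gamma_{m,p}|\le C(m+1)^{k-1},\qquad|\gamma_{m,0}|=2^{1-k}m(m-1)\cdots(m-k+2).
\end{gathered}
\end{equation}
To see this, put $\zeta=e^{i\vartheta}$. Then $\psi_m(\cos\vartheta)$ is the imaginary part of the real Laurent polynomial $(-4)^{1-k}(\zeta^2-1)^{2k-2}\zeta^{m-k+2}$. Differentiation with respect to $\cos\vartheta$ is the operator $\frac{2\zeta^2}{\zeta^2-1}\partial_\zeta$. Each application removes at most two factors $\zeta^2-1$, so the first $k-1$ applications produce real Laurent polynomials. Each of them turns the lowest term $\zeta^\nu$ into $-2\nu\zeta^{\nu+1}$, lowers the highest exponent by one, and changes the parity of the exponents. The final exponents are thus $m+1,m+3,\dots,m+2k-1$, and the coefficients are polynomials in $m$ of degree at most $k-1$. This proves \eqref{eq:gamma}.

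The derivatives of $\psi_m$ up to order $k-2$ vanish at $\pm1$. For $\varphi_j=c_j(t-\cos\vartheta_j)_+^k$, integration by parts therefore yields
\[
\sum_{p=0}^{k-1}\gamma_{m,p}F_j(m+2p)=\frac2\pi\int_{-1}^1\varphi_j''\,\psi_m^{(k-1)}\dd t=\frac2\pi(-1)^{k-1}k!\,c_j\sin^{2k-2}\vartheta_j\,\sin((m+k)\vartheta_j).
\]
For polynomial $\varphi_j$ the integral vanishes. It follows that
\[
S(a,b)=\sum_{p=0}^{k-1}\gamma_{a+b,p}\,F(a+b+2p,\,a-b+2),\qquad a,b\ge0,
\]
is an exponential sum as in Lemma~\ref{lem:sums}. It has at most $2n$ terms, with nodes $(e^{i(\pm\vartheta_j-\theta_j)},e^{i(\pm\vartheta_j+\theta_j)})$. If $b\ge1$, then $a-b+2\in\mathcal I_{a+b+2p}$ for all $p\ge0$. Hence \eqref{eq:parseval} and \eqref{eq:gamma} give
\[
E\le C\norm{\Delta z}_{L^2(U)}^2 .
\]

\emph{Step 3: high frequencies.} For $l\ge k+1$ we have $|\gamma_{l-2,0}|\ge cl^{k-1}$. We solve the definition of $S(l-2,0)$ for $F(l-2,l)$ and insert the result into \eqref{eq:trace}. This gives
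\[
l^3|\hat z(l)|^2\le Cl^{1-2k}|S(l-2,0)|^2+\frac Cl\sum_{p=0}^{k-2}|F(l+2p,l)|^2 .
\]
By \eqref{eq:parseval} and $s\le2$,
\[
\sum_{l\ge\lambda}l^{2s-1}|\hat z(l)|^2\le C\norm{\Delta z}_{L^2(U)}^2+C\sum_{l\ge\lambda}l^{2s-2k-3}|S(l-2,0)|^2 .
\]
In the last sum, the terms with $l\ge n$ contribute at most $CE$ by \eqref{eq:single}. The other terms are covered by the blocks $[\mu,2\mu)$ with $\mu=2^j\lambda<n$. By \eqref{eq:block}, such a block contributes at most $Cn^{2k-2}\mu^{-2(k+1-s)}E$. We sum this geometric series and use that $z$ is real to obtain
\begin{equation}\label{eq:high}
\sum_{|l|\ge\lambda}|l|^{2s-1}|\hat z(l)|^2\le C\Big(1+\frac{n^{k-1}}{\lambda^{k+1-s}}\Big)^2\norm{\Delta z}_{L^2(U)}^2 .
\end{equation}

\emph{Step 4: low frequencies.} Decompose $z=z_0+h$ on $\Omega$. Applying \eqref{eq:reg} on $U$ and on $\Omega$, we get $\norm{h}_{L^2(\partial U)}\le C\norm{h}_{H^{1/2}(\Omega)}\le C\norm{z}_{L^2(\partial\Omega)}$. Moreover $\norm{z_0}_{H^{3/2}(\partial U)}\le C\norm{\Delta z}_{L^2(\Omega)}$ by the trace theorem. Therefore
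\[
\sum_{|l|<\lambda}(1+|l|)^{2s-1}|\hat z(l)|^2\le C\norm{\Delta z}_{L^2(\Omega)}^2+C\lambda^{2s-1}\norm{z}_{L^2(\partial\Omega)}^2 .
\]
Together with \eqref{eq:high} this bounds $\norm{z}_{H^{s-1/2}(\partial U)}$, and \eqref{eq:reg} on $U$ completes the proof.
\end{proof}

\subsection{Almost Harmonic Networks}\label{sec:example}
We now construct networks for which both terms in \eqref{eq:inverse} are of the right size. We write the Poisson kernel of a half plane as a superposition of plane waves, in the spirit of \citet{john}, and replace the integral by a Riemann sum.

\begin{lemma}\label{lem:example}
In Setting~\ref{set:shallow} there is $\lambda_0\ge1$ such that for all $\lambda_0\le\lambda\le n$ some $y\in\Sigma_{\lfloor n/2\rfloor}$ satisfies
\[
\norm{y}_{H^s(U)}=1,\qquad\norm{\Delta y}_{L^\infty(\Omega)}\le C\frac{\lambda^{k+1-s}}{n^{k-1}},\qquad\norm{y}_{L^2(\partial\Omega)}\le C\lambda^{1/2-s}.
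\]
\end{lemma}

\begin{proof}
Let $X=Re_\alpha$ with $X_2\ge2$ and $\alpha\in(0,\pi)$. For $\theta\in[-\pi/2,\pi/2]$ put $\vartheta=\theta-\alpha+\pi/2$. Then
\[
e_\theta\cdot X=R\sin\vartheta,\qquad\cos\theta=\sin\alpha\cos\vartheta+\cos\alpha\sin\vartheta .
\]
Since $\sin\alpha\ge2/R$, the set of $\theta\in[-\pi/2,\pi/2]$ with $|e_\theta\cdot X|\le1$ is the interval $|\vartheta|\le\arcsin(1/R)$, and it lies in $(-\pi/2,\pi/2)$. For every bounded even function $\varphi$ supported in $[-1,1]$, the substitution $t=R\sin\vartheta$ therefore gives
\begin{equation}\label{eq:waves}
\int_{-\pi/2}^{\pi/2}\varphi(e_\theta\cdot X)\cos\theta\dd\theta=H(X)\int_\R\varphi\dd t,\qquad H(X)=\frac{X_2}{|X|^2}.
\end{equation}
Now let $\varphi$ be the B-spline of degree $k$ with $k+2$ equidistant knots, support $[-1,1]$ and integral one. It is even and a sum of $k+2$ neurons. With $J=\lfloor n/(2k+4)\rfloor$ and $\theta_j=-\pi/2+\pi j/J$ we define
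\[
Y(X)=\frac\pi J\sum_{j=1}^J\varphi(e_{\theta_j}\cdot X)\cos\theta_j .
\]
Thus $Y(X)$ is a Riemann sum for $H(X)$. Likewise $\Delta Y(X)$ is a Riemann sum for the integral \eqref{eq:waves} with $\varphi''$ in place of $\varphi$, and this integral is zero.

By the Euler--Maclaurin formula, the error of a Riemann sum with step $\pi/J$ for a compactly supported function is at most $C_mJ^{-m}$ times the total variation of its $(m-1)$st derivative. For the first integrand we take $m=1$, and the variation is bounded. For the second we take $m=k-1$. This integrand is supported in an interval of length $O(1/R)$ and has $k+2$ breakpoints, at which its derivatives of order less than $k-2$ are continuous. Between the breakpoints its $\nu$th derivative is $O(R^\nu)$. The relevant variation is therefore $O(R^{k-2})$. Almost everywhere in $\{X_2\ge2\}$ we obtain
\begin{equation}\label{eq:quadrature}
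|Y-H|\le C/J,\qquad|\Delta Y|\le CJ^{1-k}|X|^{k-2}.
\end{equation}

Set $X(x)=\lambda x+(0,2)$ and $y(x)=\lambda^{1-s}Y(X(x))$. On $\overline\Omega$ we have $X_2\ge2$ and $\max\{2,\lambda|x|\}\le|X|\le C\lambda$. The bound on $\Delta y$ follows from \eqref{eq:quadrature}. As $\lambda\le CJ$, we also have $|y(x)|\le C\lambda^{1-s}/(1+\lambda|x|)$, which gives the bound on $\partial\Omega$.

Finally, fix $\chi\in C_c^\infty(\{X_2>2\})$ with $\int H\partial_1^2\chi\dd X\ne0$, and let $\chi_\lambda(x)=(\partial_1^2\chi)(X(x))$. If $\lambda_0$ is large, then $\chi_\lambda$ is supported in $U$, and $|\int y\chi_\lambda\dd x|\ge c\lambda^{-1-s}$ by \eqref{eq:quadrature}. The Fourier transform of $\partial_1^2\chi$ vanishes to second order at the origin, so scaling gives $\norm{\chi_\lambda}_{H^{-s}(\R^2)}\le C\lambda^{-1-s}$. Hence $\norm{y}_{H^s(U)}\ge c$, and it remains to normalise $y$.
\end{proof}

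We also need the following standard approximation property.

\begin{lemma}\label{lem:approx}
In Setting~\ref{set:shallow}, let $u\in C^\infty(\overline\Omega)$ and $\varepsilon>0$. There are $p_n\in\Sigma_{\lfloor n/2\rfloor}$ with $\norm{p_n-u}_{W^{j,\infty}(\Omega)}=O(n^{j-k-1+\varepsilon})$ for $j=0,1,2$.
\end{lemma}

\begin{proof}
Extend $u$ to a smooth periodic function, and truncate its Fourier series to the frequencies $|\xi|\le n^\delta$ for a small $\delta>0$. The error in $W^{2,\infty}$ decays faster than any power of $n$. The truncated series consists of $O(n^{2\delta})$ ridge functions $a_\xi\cos(\xi\cdot x+b_\xi)$. Replace each profile by a spline of degree $k$ with $N\ge cn^{1-2\delta}$ equidistant knots, which takes $N+O(1)$ neurons. By \citet[Chapter XII]{deboor}, this can be done with an error in $W^{j,\infty}(\Omega)$ of at most $CN^{j-k-1}\sum_\xi|a_\xi|(1+|\xi|)^{k+1}$. The sum is bounded because $u$ is smooth.
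\end{proof}

\subsection{Failure of Convergence for Minimisers}\label{sec:failure}
We begin with three observations that hold for every depth and on every smooth bounded domain $\Omega\subseteq\R^d$. Let $\mathcal P(q,N)$ be the set of continuous functions on $\R^d$ whose restriction to each line is piecewise polynomial of degree at most $q$, with at most $N$ breakpoints. By induction over the layers, $\Sigma_n^L\subseteq\mathcal P(k^L,N)$ for some $N=N(k,L,n)$. Counting pieces along lines is a familiar tool for lower bounds, see for instance \citet{yarotsky}.

\begin{lemma}\label{lem:general}
\begin{itemize}
\item[(a)] A real analytic function on a ball which is an $L^2$ limit of functions in $\mathcal P(q,N)$ is a polynomial of degree at most $q$.
\item[(b)] Let $V\subseteq\Omega$ be open, and suppose that
\[
\norm{z}_{H^s(V)}\le A_1\norm{\Delta z}_{L^2(\Omega)}+A_2\norm{z}_{L^2(\partial\Omega)}\qquad\text{for all }z\in\Sigma_{2n}^L .
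\]
Let $v_0\in\Sigma_n^L$ and $r>0$ satisfy $\norm{v_0}_{L^2(\partial\Omega)}\le r$ and $\norm{f+\Delta v_0}_{L^2(\Omega)}<\sqrt\tau\,r$. Then every quasi-minimiser $v\in\Sigma_n^L$ of $\LL_\tau$ satisfies
\[
\norm{v-v_0}_{H^s(V)}\le3(A_1\sqrt\tau+A_2)\,r .
\]
\item[(c)] Let $\mathcal X$ be $L^2(\Omega)$ or $C(\overline\Omega)$, and fix penalties $(\tau_n)$. For $K\in\mathbb N$ let $O_K$ be the set of $f\in\mathcal X$ for which there is $n\ge K$ with $\norm{v}_{H^s(\Omega)}\ge K$ for all $v\in M_n(f)$. If every $O_K$ has dense interior, then the quasi-minimisers diverge in $H^s$ for generic $f\in\mathcal X$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Fix a direction $e$. A subsequence converges in $L^2$ on almost every chord parallel to $e$. On such a chord we pass to a further subsequence along which the breakpoints converge. On an interval that avoids their limits, the limit function $u$ is a polynomial of degree at most $q$. By analyticity $\partial_e^{q+1}u=0$ on the chord, and by continuity on the ball. As $e$ is arbitrary, the claim follows.

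(b) We have $\LL_\tau(v)\le2\LL_\tau(v_0)\le4\tau r^2$. Hence $z=v-v_0\in\Sigma_{2n}^L$ satisfies $\norm{\Delta z}_{L^2(\Omega)}\le3\sqrt\tau\,r$ and $\norm{z}_{L^2(\partial\Omega)}\le3r$.

(c) Let $Z_n$ be the set of $f\in\mathcal X$ with $\inf_{\Sigma_n^L}\LL_{\tau_n}=0$. Outside $Z_n$, quasi-minimisers exist. The set $Z_n$ is closed, because the square root of the infimum is Lipschitz continuous in $f$. If a polynomial $f$ lies in $Z_n$, then $u_f$ is analytic in $\Omega$ and, by \eqref{eq:half}, an $L^2$ limit of functions in $\Sigma_n^L$. By (a), $Z_n$ therefore contains no polynomial of degree greater than $k^L$. These polynomials are dense in $\mathcal X$, so $Z_n$ is nowhere dense. The quasi-minimisers diverge for every $f$ that lies in all $O_K$ and in no $Z_n$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
In Setting~\ref{set:shallow}, let $\beta$ be given by \eqref{eq:beta} and let $\tau_n\in(0,\infty)$.
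\begin{itemize}
\item[(i)] If $\liminf_{n\to\infty}\tau_nn^{-\beta}=0$, then the quasi-minimisers diverge in $H^s$ for generic $f\in L^2(\Omega)$, and also for generic $f\in C(\overline\Omega)$.
\item[(ii)] Let $\Omega$ be a disc, $\liminf_{n\to\infty}\tau_nn^{-\beta}>0$ and $\tau_n=O(n^{2k+1})$. Then for every $f\in L^2(\Omega)$ we have $\inf_{\Sigma_n}\LL_{\tau_n}\to0$, and every sequence $v_n\in\Sigma_n$ with $\LL_{\tau_n}(v_n)\to0$ converges to $u_f$ in $H^s(\Omega)$. In particular, every sequence of quasi-minimisers does.
\end{itemize}
\end{theorem}

\begin{proof}
Let $\Lambda_n=n^{(k-1)/(k+1-s)}$. Then $\Lambda_n\to\infty$, $\Lambda_n\le n$ and $\Lambda_n^{s-1/2}=n^{\beta/2}\le n^{3/2}$. For $\eta\in(0,1]$ and $\eta\Lambda_n\ge1$, Theorem~\ref{thm:inverse} with $\lambda=\eta\Lambda_n$ gives
\begin{equation}\label{eq:eta}
\norm{z}_{H^s(U)}\le C\eta^{s-k-1}\norm{\Delta z}_{L^2(\Omega)}+C\eta^{s-1/2}n^{\beta/2}\norm{z}_{L^2(\partial\Omega)}\qquad\text{for all }z\in\Sigma_{2n}.
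\end{equation}

(i) We verify the hypothesis of Lemma~\ref{lem:general}(c). Fix $K\in\mathbb N$, $\varepsilon>0$ and $f_0\in C^\infty(\overline\Omega)$, and put $R=K+2+\norm{u_{f_0}}_{H^s(U)}$. By Lemma~\ref{lem:approx} there are $p_n\in\Sigma_{\lfloor n/2\rfloor}$ with $p_n\to u_{f_0}$ in $W^{2,\infty}(\Omega)$ and $\norm{p_n}_{L^2(\partial\Omega)}=o(n^{-3/2})$.

For $\delta\in(0,1)$ and large $n$, let $y_n$ be the network from Lemma~\ref{lem:example} with $\lambda=\delta\Lambda_n$. Then $\norm{\Delta y_n}_{L^\infty(\Omega)}\le C\delta^{k+1-s}$, and we fix $\delta$ such that this is at most $\varepsilon/R$. For all large $n$, the network $v_0=p_n+Ry_n\in\Sigma_n$ satisfies
\[
\norm{v_0}_{H^s(U)}\ge K+1,\qquad\norm{f_0+\Delta v_0}_{L^\infty(\Omega)}\le2\varepsilon,\qquad\norm{v_0}_{L^2(\partial\Omega)}\le r:=C_1n^{-\beta/2}.
\]
Here $C_1$ depends on $R$ and $\delta$, but not on $n$. Consider the open set
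\[
W=\{f\in\mathcal X:\norm{f+\Delta v_0}_{L^2(\Omega)}<\sqrt{\tau_n}\,r\}.
\]
By \eqref{eq:eta} and Lemma~\ref{lem:general}(b), all $f\in W$ and $v\in M_n(f)$ satisfy
\[
\norm{v-v_0}_{H^s(U)}\le CC_1\Big(\eta^{s-k-1}\sqrt{\tau_nn^{-\beta}}+\eta^{s-1/2}\Big).
\]
Since $s>1/2$, we can make the right hand side smaller than one, by first choosing $\eta$ small and then choosing a large $n\ge K$ for which $\tau_nn^{-\beta}$ is small. For this $n$ we get $\norm{v}_{H^s(\Omega)}\ge K$, so $W\subseteq O_K$.

Extending $f_0+\Delta v_0$ by zero and mollifying, we approximate it in $L^2(\Omega)$ by continuous functions bounded by $2\varepsilon$. Hence $W$ contains a continuous $f$ with $\norm{f-f_0}_{L^\infty(\Omega)}\le2\varepsilon$. As $f_0$ and $\varepsilon$ were arbitrary, the interior of $O_K$ is dense in $\mathcal X$.

(ii) For $f\in C^\infty(\overline\Omega)$, Lemma~\ref{lem:approx} provides $p_n\in\Sigma_n$ with
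\[
\norm{p_n-u_f}_{H^2(\Omega)}+n^{k+1/2}\norm{p_n}_{L^2(\partial\Omega)}\to0 .
\]
By density and a diagonal argument, such $p_n$ exist for every $f\in L^2(\Omega)$. They satisfy $\LL_{\tau_n}(p_n)\to0$. Now \eqref{eq:eta} with $\eta=1$ and $U=\Omega$ bounds $\norm{v_n-p_n}_{H^s(\Omega)}$ by a constant multiple of $\sqrt{\LL_{\tau_n}(v_n)}+\sqrt{\LL_{\tau_n}(p_n)}$, which tends to zero.
\end{proof}

For a fixed penalty, which is the setting of \citet{mz}, exactly $3/2$ derivatives are lost.

\begin{corollary}\label{cor:fixed}
Let $\Omega\subseteq\R^2$ be a smooth bounded domain, $k\ge2$ and $\tau\in(0,\infty)$. For generic $f\in C(\overline\Omega)$, and for generic $f\in L^2(\Omega)$, the quasi-minimisers of $\LL_\tau$ in $\Sigma_n$ converge to $u_f$ in $H^{1/2}(\Omega)$ and diverge in $H^s$ for every $s\in(1/2,2]$.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:approx}, $\bigcup_n\Sigma_n$ is dense in $H^2(\Omega)$. Thus $\inf_{\Sigma_n}\LL_\tau\to0$, and the convergence follows from \eqref{eq:half}. For the divergence, apply Theorem~\ref{thm:main}(i) with $s=1/2+1/j$, $j\in\mathbb N$, and intersect the generic sets.
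\end{proof}

Thus \eqref{eq:cea} cannot hold uniformly in the width for any $s>1/2$. On a disc it does hold for each width, and we can identify the order of the constant.

\begin{theorem}\label{thm:cea}
In Setting~\ref{set:shallow}, let $\Omega$ be a disc, fix $\tau\in(0,\infty)$, and set $K_n=n^{(2s-1)(k-1)/(2k+1)}$. For all $f\in L^2(\Omega)$, every quasi-minimiser $v\in\Sigma_n$ satisfies
\[
\norm{v-u_f}_{H^s(\Omega)}\le CK_n\inf_{p\in\Sigma_n}\norm{p-u_f}_{H^2(\Omega)} .
\]
Conversely, for every large $n$ there is a polynomial $f$ for which quasi-minimisers exist and all of them satisfy
\[
\norm{v-u_f}_{H^s(\Omega)}\ge cK_n\inf_{p\in\Sigma_n}\norm{p-u_f}_{H^2(\Omega)}>0 .
\]
The constants $c$ and $C$ may depend on $\tau$, but not on $n$ or $f$.
\end{theorem}

\begin{proof}
Let $\lambda_n=n^{(2k-2)/(2k+1)}$, so that $n^{k-1}\lambda_n^{s-k-1}=\lambda_n^{s-1/2}=K_n$. Theorem~\ref{thm:inverse} gives
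\begin{equation}\label{eq:K}
\norm{z}_{H^s(\Omega)}\le CK_n\big(\norm{\Delta z}_{L^2(\Omega)}+\norm{z}_{L^2(\partial\Omega)}\big)\qquad\text{for all }z\in\Sigma_{2n}.
\end{equation}
For $p\in\Sigma_n$ we have $\LL_\tau(v)\le2\LL_\tau(p)\le C\norm{p-u_f}^2_{H^2(\Omega)}$. The upper bound follows from \eqref{eq:K} with $z=v-p$.

For the lower bound, let $T\ge1$ and take $y$ from Lemma~\ref{lem:example} with $\lambda=T\lambda_n$, which is admissible for large $n$. Then
\[
\norm{y}_{L^2(\partial\Omega)}\le r:=CT^{1/2-s}/K_n,\qquad\norm{\Delta y}_{L^2(\Omega)}\le CT^{k+1-s}/K_n .
\]
Choose a polynomial $f$ of degree greater than $k$ with $\norm{f+\Delta y}_{L^2(\Omega)}<\sqrt\tau\,r$. By the proof of Lemma~\ref{lem:general}(c), the infimum of the loss is positive. Hence quasi-minimisers exist and the best approximation error is positive. By \eqref{eq:K} and Lemma~\ref{lem:general}(b), every quasi-minimiser satisfies $\norm{v-y}_{H^s(\Omega)}\le CT^{1/2-s}$, and we fix $T$ such that this is at most $1/2$. Since $0\in\Sigma_n$, the best approximation error is at most $\norm{u_f}_{H^2(\Omega)}\le C/K_n$. On the other hand, $\norm{v-u_f}_{H^s(\Omega)}\ge1/2-C/K_n\ge1/4$ for large $n$.
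\end{proof}

\begin{remark}[Smooth right hand sides]
On a disc, the generic continuous function in Corollary~\ref{cor:fixed} cannot be replaced by a smooth one. For $f\in C^\infty(\overline\Omega)$, the best approximation error in $H^2$ is $O(n^{1-k+\varepsilon})$ by Lemma~\ref{lem:approx}, while $K_n=n^{3(k-1)/(2k+1)}$ for $s=2$. Theorem~\ref{thm:cea} then shows that quasi-minimisers converge in $H^2(\Omega)$ with a fixed penalty.
\end{remark}

\begin{remark}[Other domains]
The lower bound in Theorem~\ref{thm:main}(i) holds on every smooth planar domain, because it only needs \eqref{eq:inverse} on one inscribed disc. We have proved the matching upper bounds only when $\Omega$ itself is a disc, and we make no claim about the exponents for $d\ge3$.
\end{remark}

\section{Failure for Deep Networks and Arbitrary Penalties}\label{sec:deep}
For shallow networks on a disc, a penalty of order $n^3$ recovers the $H^2$ convergence that exact boundary values provide. With a second hidden layer this is no longer possible. Such networks can have compact support, so a fixed profile can be concentrated at a boundary point without increasing the width.

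\begin{setting}\label{set:deep}
Let $\Omega\subseteq\R^d$ be a ball, $d\ge2$, and fix $k\ge2$ and $L\ge2$. We choose coordinates such that $0\in\partial\Omega$ and $\Omega\subseteq\mathbb H=\{x_d>0\}$. Let $\ell$ be a quadratic polynomial that is positive in $\Omega$ and vanishes on $\partial\Omega$.
\end{setting}

In this case a qualitative substitute for Theorem~\ref{thm:inverse} is sufficient.

\begin{lemma}\label{lem:rigid}
In Setting~\ref{set:deep}, for every $n$ there is $C_n>0$ such that
\[
\norm{z}_{H^2(\Omega)}\le C_n\big(\norm{\Delta z}_{L^2(\Omega)}+\norm{z}_{L^2(\partial\Omega)}\big)\qquad\text{for all }z\in\Sigma_n^L .
\]
\end{lemma}

\begin{proof}
Let $q=k^L$ and choose $N$ with $\Sigma_n^L\subseteq\mathcal P(q,N)$. Constants in this proof may depend on $q$ and $N$. We claim that for every $\varepsilon>0$ there is $C_\varepsilon$ with the following property. If $z\in\mathcal P(q,N)$ is decomposed on a ball $B_{2\rho}$ of radius $2\rho$ as $z=z_0+h$, with $z_0,h\in H^2(B_{2\rho})$ and $h$ harmonic, then on the concentric ball $B_\rho$ we have
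\begin{equation}\label{eq:local}
\rho^{q-1}\norm{D^{q+1}h}_{L^2(B_\rho)}\le\varepsilon\norm{D^2h}_{L^2(B_{2\rho})}+C_\varepsilon\norm{D^2z_0}_{L^2(B_{2\rho})} .
\end{equation}
By translation and scaling it suffices to consider one ball with $\rho=1$. If the claim fails, there are decompositions $z_j=z_{0,j}+h_j$ with $\norm{D^{q+1}h_j}_{L^2(B_1)}=1$, $\norm{D^2h_j}_{L^2(B_2)}\le1/\varepsilon$ and $\norm{D^2z_{0,j}}_{L^2(B_2)}\to0$. After subtracting affine functions, $h_j$ is bounded in $H^2(B_2)$ and $z_{0,j}\to0$ in $H^2(B_2)$. Along a subsequence, $h_j$ and $z_j$ converge in $L^2(B_2)$ to a harmonic function $h$. By interior estimates $\norm{D^{q+1}h}_{L^2(B_1)}=1$, which contradicts Lemma~\ref{lem:general}(a).

Now decompose $z\in\Sigma_n^L$ on $\Omega$ as in \eqref{eq:reg}, and let $\delta$ be the distance to $\partial\Omega$. Cover $\Omega$ by balls $B(x,\delta(x)/4)$ whose doubles have bounded overlap. Summing the squares of \eqref{eq:local} gives
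\[
\norm{\delta^{q-1}D^{q+1}h}_{L^2(\Omega)}\le C\varepsilon\norm{D^2h}_{L^2(\Omega)}+CC_\varepsilon\norm{\Delta z}_{L^2(\Omega)} .
\]
Hardy's inequality in the radial variable states that $\norm{\delta^jG}_{L^2(\Omega)}\le C_j(\norm{\delta^{j+1}\nabla G}_{L^2(\Omega)}+\norm{G}_{L^2(\Omega')})$ for $j\ge0$ and $G\in C^1(\Omega)$, where $\Omega'$ is the concentric ball of half the radius. We apply it $q-1$ times and use interior estimates on $\Omega'$ to obtain
\[
\norm{h}_{H^2(\Omega)}\le C\norm{\delta^{q-1}D^{q+1}h}_{L^2(\Omega)}+C\norm{h}_{L^2(\Omega)} .
\]
For small $\varepsilon$, the last two inequalities give $\norm{h}_{H^2(\Omega)}\le C(\norm{\Delta z}_{L^2(\Omega)}+\norm{h}_{L^2(\Omega)})$. The lemma follows from \eqref{eq:reg}.
\end{proof}

\begin{theorem}\label{thm:deep}
In Setting~\ref{set:deep}, let $(\tau_n)$ be any sequence in $(0,\infty)$. Then the quasi-minimisers of $\LL_{\tau_n}$ in $\Sigma_n^L$ diverge in $H^2$ for generic $f\in L^2(\Omega)$. At the same time, $\bigcup_n\Sigma_n^L\cap H^1_0(\Omega)$ is dense in $H^2(\Omega)\cap H^1_0(\Omega)$.
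\end{theorem}

\begin{proof}
Since $t^k=t_+^k+(-1)^k(-t)_+^k$, one hidden layer represents every polynomial of degree at most $k$ exactly, see also \citet{li}. In particular it represents the identity and the product of two numbers. Therefore any network with two hidden layers belongs to $\Sigma_n^L$ for an $n$ that depends only on its width and on $k$.

We first prove the density. If $p$ is a shallow network, then $\ell p$ is a network with two hidden layers that vanishes on $\partial\Omega$. Shallow networks approximate polynomials in $H^2(\Omega)$, because polynomials are finite sums of ridge polynomials and their profiles can be approximated by splines. The map $P\mapsto\Delta(\ell P)$ is injective on the polynomials of degree at most $m$ by the maximum principle, and hence bijective. By \eqref{eq:reg}, the functions $\ell P$ are dense in $H^2(\Omega)\cap H_0^1(\Omega)$, and so are the functions $\ell p$.

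For the divergence we use Lemma~\ref{lem:general}(c). Fix $K\in\mathbb N$, $\varepsilon>0$ and $f_0=-\Delta(\ell p)$ with a shallow network $p$. Such $f_0$ are dense in $L^2(\Omega)$. Put $R=K+1+\norm{\ell p}_{H^2(\Omega)}$.

There is a harmonic function $H\in H^2(\mathbb H)$ with $\norm{D^2H}_{L^2(\mathbb H)}>R$, for example a multiple of a second derivative of the fundamental solution with pole outside $\overline{\mathbb H}$. Extend $H$ to a function in $H^2(\R^d)$. The Fourier transform of $(1-|x|^2)_+^k$ is analytic and not identically zero, so it vanishes only on a null set. The translates of this function thus span a dense subspace of $H^2(\R^d)$. We find a finite linear combination $Y$ of them with
\[
\norm{D^2Y}_{L^2(\mathbb H)}>R,\qquad\norm{\Delta Y}_{L^2(\mathbb H)}<\varepsilon .
\]
Let $y_\lambda(x)=\lambda^{d/2-2}Y(\lambda x)$. This is a network with two hidden layers whose width does not depend on $\lambda$. We can therefore fix $n\ge K$ such that $v_\lambda=\ell p+y_\lambda\in\Sigma_n^L$ for all $\lambda>0$.

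The sets $\lambda\Omega$ increase to $\mathbb H$. Hence $\norm{f_0+\Delta v_\lambda}_{L^2(\Omega)}<\varepsilon$ for all $\lambda$, and $\norm{v_\lambda}_{H^2(\Omega)}\ge K+1$ for large $\lambda$. Moreover $y_\lambda\to0$ in $H^1(\R^d)$, so
\[
r_\lambda:=\norm{v_\lambda}_{L^2(\partial\Omega)}+1/\lambda\to0\qquad(\lambda\to\infty).
\]
Choose $\lambda$ so large that in addition $3C_{2n}(\sqrt{\tau_n}+1)r_\lambda\le1$. By Lemma~\ref{lem:rigid} and Lemma~\ref{lem:general}(b), the open ball in $L^2(\Omega)$ with centre $-\Delta v_\lambda$ and radius $\sqrt{\tau_n}\,r_\lambda$ is contained in $O_K$. Its centre is within $\varepsilon$ of $f_0$, so the interior of $O_K$ is dense.
\end{proof}

\begin{remark}[Exact boundary values]
By the density statement and the estimate $\norm{v-u_f}_{H^2(\Omega)}\le C\norm{\Delta v+f}_{L^2(\Omega)}$ for $v\in H^2(\Omega)\cap H_0^1(\Omega)$, see \citet[Theorem 3]{mz}, minimising the residual over $\Sigma_n^L\cap H^1_0(\Omega)$ gives convergence in $H^2$ for every $f\in L^2(\Omega)$. This corresponds to $\tau_n=\infty$. Theorem~\ref{thm:deep} shows that, for the same architecture, no sequence of finite penalties chosen independently of $f$ has this property.
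\end{remark}

\end{document}
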